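\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vt}{\vartheta}
\newcommand{\tp}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dv}{div}

\title{A Sharp Regret Threshold for Concealing the Cost of an Adaptive LQ Agent in a Stationary Mean Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mean field stochastic adaptive control, agents learn their own linear dynamics while others watch their states and inputs in order to infer their state cost matrices. The known inference procedure requires an invertible input matrix, and without one the optimal control law does not in general determine the cost. This paper asks whether an agent that has to learn can hide the part of its cost that an informed agent never shows.

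The answer is a sharp threshold on the regret. We assume nondegenerate noise, a known control weight, a known constant mass signal and an unknown plant $(A,B)$, and we bound regret in probability. For a slowly increasing $f$, let $g(T)=f(T)\log T$ for a single-input agent tracking a nonzero signal, and $g(T)=\sqrt{Tf(T)}$ otherwise. (i) If $\int^\infty dt/(tf(t))=\infty$, one estimator, which does not know the agent's algorithm, consistently recovers the whole cost matrix at almost every plant where the regret is of order $g$. (ii) If the integral is finite, an explicit law has regret of order $g$ on any given compact set of controllable plants (with nonzero optimal offset in the single-input tracking case), and under it costs that share an optimal law generate mutually absolutely continuous trajectories on $[0,\infty)$. The critical orders are therefore $\sqrt{T\log T}$ and $\log^2T$.

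We also show that, at almost every plant, a certainty equivalence agent discloses its cost exactly and in finite time if its plant estimates are consistent, are updated at integer times and can be reproduced by the observer.
\end{abstract}

%=====================================================================
\section{Introduction}

\textit{Overview}

In the linear quadratic (LQ) mean field (MF) games of \cite{HCM,LZ}, each member of a large population tracks a mass signal computed from the distribution of the agents' parameters $(A_i,B_i,Q_i)$. Kizilkale and Caines \cite{KC} made this theory adaptive. Under their MF stochastic adaptive control (SAC) law every agent has two roles. It is a learner, which estimates its own plant $(A_i,B_i)$. It is also an observer, which watches some other agents and estimates their plants and their cost matrices $Q_j$.

The observer in \cite{KC} reads the Riccati solution off the feedback gain, and for this $B_j$ is assumed invertible. Its authors describe the assumption as restrictive, and they also point to the privacy of cost parameters as an important issue. The assumption looks unavoidable: with fewer inputs than states, a whole affine family of cost matrices has the same optimal gain, and a good adaptive law converges to that gain.

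However, the agent being watched is itself a learner. Its gain has to respond to new data about its plant, and the response depends on its cost. This suggests the question studied here. \emph{Can an agent that must learn its plant be as private as one that knows it, and at what price?}

\textit{Inverse Optimal Control and Learning from Learners}

Nonuniqueness in the inverse LQ problem is classical \cite{Kalman,JK}. In inverse reinforcement learning, such ambiguity can be reduced by observing optimal behaviour in several environments \cite{CCS}. The idea of observing an agent during learning goes back to Russell \cite{Russell} and was developed in \cite{Jacq}.

The closest result we know is that of Guo et al.\ \cite{Guo}. They estimate bandit rewards consistently from one run of either of two families of algorithms known to the observer. They also note that the natural algorithm-independent estimator is inconsistent, even when the regret has optimal order. Petriconi et al.\ \cite{PMV} reconstruct the internal gap estimates of randomized bandit learners. Abdel Sadek et al.\ \cite{ABGR} show that, in their model, the no-regret property alone generally discloses only the preferred action in each state. A different price of privacy, counted in queries, is studied in \cite{TXX}.

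\textit{Revelation and Concealment}

We show that in LQ control the \emph{rate} of regret decides the question, with no model of the learning algorithm. The setting has nondegenerate noise, exactly observed states and inputs, a known control weight and a known constant mass signal. Regret is bounded in probability.

Suppose first that the signal is zero or that there are at least two inputs. Every adaptive law, however it randomizes, reveals all of $Q$ at almost every plant where its regret is of order $\sqrt{T\log T}$. This includes the order $\sqrt T$, which is the minimax order in discrete time \cite{SF}. On the other hand, regret of order $\sqrt T(\log T)^{1/2+\epsilon}$ suffices to prevent, forever, certain discrimination between costs that have the same optimal law. For a single input and a nonzero signal the corresponding orders are $\log^2T$ and $(\log T)^{2+\epsilon}$. Theorem \ref{thm:main} gives the exact integral test. To our knowledge, neither the algorithm-independent identification nor the threshold has appeared before. Theorem \ref{thm:ce} is a simpler companion, which removes the invertibility assumption for a sampled version of the law of \cite{KC}.

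The proofs use several existing ideas. We perturb the plant in directions that leave the optimal closed loop unchanged. These directions go back to Polderman \cite{Pold} and underlie the regret lower bounds of \cite{SF,ZS}. Along them we integrate by parts against the likelihood, as in the van Trees inequality \cite{GL} used in \cite{ZS}. The new step is to keep the resulting identity as an estimating equation for the Riccati solution, and to prove that its errors at different time scales are nearly orthogonal under every control law. The concealing law combines large probing inputs (compare \cite{CH}) with Gaussian output perturbation, as in differential privacy \cite{DR}. Its analysis uses a criterion of Kakutani type \cite{Kak,Shir}.

\textit{Notation}

Norms and inner products are Euclidean for vectors and Frobenius for matrices, and $\|x\|_Q^2=x\tp Qx$. The coordinate vectors are $\mathsf e_i$, and $(x;y)$ is a stacked column vector. We write $X_T=O_P(b_T)$ if the family $X_T/b_T$ is tight, and $X_T=o_P(b_T)$ if it tends to zero in probability. ``Almost every (a.e.) plant'' refers to Lebesgue measure. The constant $C$ may change from line to line.

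%=====================================================================
\section{Problem Formulation and Masked SAC Law Specification}

\subsection{Review of the Non-Adaptive Tracking Law}

In the population model of \cite{KC}, agent $i$ has dynamics and long run average (LRA) cost
\begin{equation}\label{eq:pop}
dx_i=(A_ix_i+B_iu_i)dt+D\,dw_i,\qquad
J_i=\limsup_{T\to\infty}\frac1T\int_0^T\big\{\|x_i-\mu(x^N+\eta)\|_{Q_i}^2+\|u_i\|_R^2\big\}dt.
\end{equation}
Here $x_i\in\R^n$, $u_i\in\R^m$, the $w_i$ are independent standard Wiener processes, $x^N$ is the average state and $\mu$ is Lipschitz. The MF method replaces $\mu(x^N+\eta)$ by a deterministic mass signal. We treat the stationary case, in which this signal is a constant $z\in\R^n$. Until Section \ref{sec:pop} we consider one observed agent and drop its index.

\textbf{A1}: The matrices $\Sigma=DD\tp$, $R$ and $Q$ are positive definite, and $x(0)$ is a fixed vector. Both agent and observer know $\Sigma$, $R$ and $z$. The observer sees $(x,u)$ without error.

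Write $\vt=[A\ B]$ for the plant. Let $\cS$ be the open set of controllable plants, whose complement is a null set. For $\vt\in\cS$, let $\Pi>0$ be the stabilizing solution of
\begin{equation}\label{eq:are}
A\tp\Pi+\Pi A-K\tp RK+Q=0,\qquad K=R^{-1}B\tp\Pi,
\end{equation}
and put
\[
A_*=A-BK,\qquad s=A_*^{-\top}Qz,\qquad c=-R^{-1}B\tp s,\qquad \kappa=[-K\ \ c],\qquad \phi=(x;1),\qquad \psi=(x;u).
\]
The optimal tracking law is $u=\kappa\phi=-Kx+c$. The maps $\Pi(\vt,Q)$ and $\kappa(\vt,Q)$ are real analytic for stabilizable $\vt$ and $Q>0$ \cite{Del}.

The part of the cost that an informed agent does not show is described by the subspaces
\begin{align*}
\cN_0(\vt)&=\{A\tp X+XA:\ X=X\tp,\ XB=0\},\\
\cN(\vt)&=\{H\in\cN_0(\vt):\ y\tp Hz=0\text{ whenever }Ay\in\operatorname{Im}B\}.
\end{align*}

\begin{lem}\label{lem:fibre}
Let $\vt\in\cS$ and $Q,Q'>0$. Then $K(\vt,Q')=K(\vt,Q)$ if and only if $Q'-Q\in\cN_0(\vt)$, and $\kappa(\vt,Q')=\kappa(\vt,Q)$ if and only if $Q'-Q\in\cN(\vt)$. With $d=n-\operatorname{rank}B$, the dimension of $\cN(\vt)$ is $d(d+1)/2$ if $z=0$, and is always at least $d(d-1)/2$.
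\end{lem}

This fact is essentially classical. A proof is included in Appendix \ref{app:prep}.

\subsection{Adaptive Laws and Their Regret}

An \emph{admissible law} is a jointly measurable nonanticipative rule $u(t)=U(t,x_{[0,t]},\xi)$, where $\xi$ is a private random seed independent of $w$. The rule may depend on $Q$ and $z$. Neither the rule nor the distribution of $\xi$ may depend on $\vt$. For every $\vt\in\R^{n\times(n+m)}$ the closed loop must have a weak solution on $[0,\infty)$ in which $u$ is right continuous with left limits. We denote the distribution of $(\xi,x)$ by $P_\vt$ and put $\F_t=\sigma(\xi,x_{[0,t]})$.

The \emph{regret} is
\[
\cR_T=\int_0^T\|\check u\|_R^2\,dt,\qquad \check u=u-\kappa(\vt,Q)\phi .
\]
By It\^o's formula for $x\tp\Pi x+2s\tp x$, this is the tracking cost on $[0,T]$ minus $T$ times the optimal LRA cost, up to a boundary term and a local martingale.

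\textbf{A2}: The function $f:[2,\infty)\to[1,\infty)$ is slowly increasing, that is, nondecreasing with $f(t^2)\le Cf(t)$.

Put $t_k=2^k$ and $f_k=f(t_k)$. A nonzero offset $c$ excites one input direction free of charge, so there are two cases:
\[
\begin{array}{llll}
\text{Case I:}& z=0\text{ or }m\ge2,\quad& g(T)=\sqrt{Tf(T)},\quad& h_k=\sqrt{t_kf_k};\\[2pt]
\text{Case II:}& z\ne0\text{ and }m=1,\quad& g(T)=f(T)\log T,\quad& h_k=t_k.
\end{array}
\]
In both cases let $\rho_k=\sqrt{f_k/h_k}$. At time $t_k$, regret of order $g$ permits information of order $h_k$ in the least excited directions and gain errors of order $\rho_k$. By \textbf{A2}, $f_{2k}\le Cf_k$, so $f_k$ grows at most polynomially in $k$. Hence
\begin{equation}\label{eq:scales}
\frac{h_j}{h_k}\le2^{-(k-j)/2}\quad(j\le k),\qquad \sqrt{t_k}\le h_k,\qquad \rho_k\sqrt{h_k}\ge1,\qquad \rho_k^2t_k\le Ch_k,\qquad \sum_k\rho_k<\infty .
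\end{equation}
The integral $\int_2^\infty dt/(tf(t))$ and the series $\sum_k1/f_k$ converge or diverge together.

We call $(\vt,Q)$ \emph{regular} if $\vt\in\cS$ and, in Case II, $c(\vt,Q)\neq0$. For every $Q$, a.e.\ plant is regular by Lemma \ref{lem:sens} below.

\subsection{The Masked SAC Law}

Let $s_j=j/(m+1)$. Define the probe $v:[0,1)\to\R^m$ by $v=0$ on $[0,s_1)$ and $v=\mathsf e_j$ on $[s_j,s_{j+1})$, $1\le j\le m$. Put $\alpha_k=(t_kf_k)^{1/4}$ and $\cT_k=[t_k+1,t_{k+1}]$. The law is given in Table \ref{tab:law}, where ties are broken measurably. It is admissible because it is affine in $x$ between update times. The matrix $Q$ enters only in step (ii).

\begin{table}[ht]
\fbox{\begin{minipage}{0.96\hsize}\normalsize
\begin{center}\textbf{Specification of the Masked SAC Law}\end{center}
Fix a compact set $\Theta\subset\cS$ and $\sigma>0$. Set $u=0$ on $[0,2)$. On the epoch $[t_k,t_{k+1})$, $k\ge1$:
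\begin{enumerate}[(i)]
\item Plant identification:
\begin{enumerate}[(a)]
\item In Case II with $k\ge2$, form $G_k'=\int_{\cT_{k-1}}\psi\psi\tp dt$ and $Y_k'=\int_{\cT_{k-1}}\psi\,dx\tp$. If all eigenvalues of $G_k'$ lie in $[t_k^{3/4},t_k^{5/4}]$, let $\hat\vt_k$ be a point of $\Theta$ nearest to $(Y_k')\tp(G_k')^{-1}$, and set $\tau_k=t_k$.
\item In all other circumstances apply $u(t_k+t)=\alpha_kv(t)$ for $0\le t<1$, set $\tau_k=t_k+1$, and let $\hat\vt_k$ minimize over $\vt'\in\Theta$
\[
\sup_{0\le t\le1}\Big\|x(t_k+t)-x(t_k)-\vt'\int_{t_k}^{t_k+t}\psi(\tau)\,d\tau\Big\|.
\]
\end{enumerate}
\item Masking: draw a new matrix $Z_k$ of independent standard normal variables and set
\[
\kappa_k=[-K_k\ \ c_k]=\kappa(\hat\vt_k,Q)+\sigma\rho_kZ_k .
\]
\item Control: apply $u=\kappa_k\phi$ on $[\tau_k,t_{k+1})$.
\end{enumerate}
\end{minipage}}
\caption{Masked SAC Law}\label{tab:law}
\end{table}

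\subsection{Asymptotic Revelation and Concealment}

\begin{thm}\label{thm:main}\emph{Threshold Theorem}

Let \textbf{A1} and \textbf{A2} hold.
\begin{enumerate}[(a)]
\item \textit{Attainability:} At every regular $(\vt,Q)$ with $\vt\in\Theta$, the Masked SAC Law has $\cR_T=O_P(g(T))$, and $\cR_T/T\to0$ w.p.1.

\item \textit{Revelation:} Suppose $\int_2^\infty dt/(tf(t))=\infty$. There are estimators $\hat Q_T$, depending only on $f,\Sigma,R,z$ and the path of $(x,u)$ on $[0,T]$, with the following property. For every $Q>0$, every admissible law and a.e.\ plant $\vt$,
\[
\cR_T=O_P(g(T))\text{ under }P_\vt\quad\Longrightarrow\quad \hat Q_T\to Q\text{ in }P_\vt\text{-probability}.
\]

\item \textit{Concealment:} Suppose $\int_2^\infty dt/(tf(t))<\infty$. Let $P_{\vt,Q}$ be the distribution of the entire path $(x(t),u(t))_{t\ge0}$ under the Masked SAC Law. If $(\vt,Q)$ is regular, $\vt\in\Theta$, $Q'>0$ and $Q'-Q\in\cN(\vt)$, then $P_{\vt,Q}$ and $P_{\vt,Q'}$ are mutually absolutely continuous. In Case I their relative entropy satisfies
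\begin{equation}\label{eq:kl}
\mathrm{KL}(P_{\vt,Q}\,\|\,P_{\vt,Q'})\le C\sigma^{-2}\|Q-Q'\|^2\sum_k1/f_k ,
\end{equation}
where $C$ is independent of $\sigma$ and uniform over $\vt\in\Theta$ and over $Q,Q'$ in a compact set of positive definite matrices.

\item \textit{Failure of Identification:} Under the integral condition and the law of (c), fix $\vt\in\Theta$ with $\cN(\vt)\ne\{0\}$. Any sequence of estimators, even one that uses $\vt$ and the entire path, is consistent only on a Lebesgue null set of regular $Q$.
\end{enumerate}
\end{thm}

The choice $f(t)=\log_2t$ falls under (b), and $f(t)=(\log_2t)^{1+\epsilon}$ falls under (c). In Case I a large $\sigma$ makes the bound \eqref{eq:kl} arbitrarily small without changing the order of the regret. The dither of \cite{KC} has cumulative energy of order $\sqrt T\log T$, which is already above the threshold.

The null set in (b) is needed. The fixed law $u=\kappa(\vt_0,Q)\phi$ has zero regret at $\vt_0$ for every cost in $Q+\cN(\vt_0)$.

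An agent that makes no attempt to hide discloses its cost more quickly. In the next theorem the mass signal need be neither constant nor known.

\begin{thm}\label{thm:ce}\emph{Certainty Equivalence Agents}

Let $\Sigma,R,Q>0$, with $\Sigma$ and $R$ known to the observer. Consider an admissible law of the form
\[
u(t)=-K(\hat\vt_j,Q)x(t)+u^{\rm off}(t),\qquad t\in[j,j+1),\quad j=0,1,\dots .
\]
Assume that $\hat\vt_j=[\hat A_j\ \hat B_j]\in\cS$ is a function, known to the observer, of the observed path up to time $j$. Assume also that on each interval $u^{\rm off}$ is a continuous semimartingale having zero covariation with $x$. Then the gains $K_j=K(\hat\vt_j,Q)$ are observable. For a.e.\ plant, w.p.1 on the event $\{\hat\vt_j\to\vt\}$, there is a finite $k$ for which the linear equations
\begin{equation}\label{eq:lin}
\hat B_j\tp X_j=RK_j,\qquad \hat A_j\tp X_j+X_j\hat A_j-K_j\tp RK_j+Q'=0,\qquad 0\le j\le k,
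\end{equation}
in the symmetric unknowns $Q',X_0,\dots,X_k$ force $Q'=Q$.
\end{thm}

The law of \cite{KC} has this form when its estimates are updated at integer times, as in \cite{DGP}, and are projected onto a set that does not depend on $Q$. The term $u^{\rm off}$ is then the mass offset plus the dither, and the other agents' parameters and noises belong to the seed. The observer can tell when identification is complete by checking uniqueness in \eqref{eq:lin}.

The argument is arranged as follows. Lemmas \ref{lem:sens} and \ref{lem:lik} give Theorem \ref{thm:ce}. Together with Lemma \ref{lem:obs} they support Propositions \ref{prop:identity} and \ref{prop:inactive}, which give revelation. Lemma \ref{lem:probe} supports Propositions \ref{prop:masked} and \ref{prop:equiv}, which give attainability and concealment. Theorem \ref{thm:main} is assembled in Appendix \ref{app:main}.

%=====================================================================
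\section{Convergence Properties of the Plant and Gain Estimates}

\subsection{Sensitivity of the Gain and the Likelihood}

\begin{lem}\label{lem:sens}
Fix $Q>0$.
\begin{enumerate}[(i)]
\item Let $\vt\in\cS$, $y\in\R^n$, $a\in\R^m$ and $q=(K\tp a;a)$. The derivative of $K(\cdot,Q)$ at $\vt$ in the direction $yq\tp$ is $R^{-1}a\,y\tp\Pi$.
\item If $H\ne0$ and $Q+H>0$, then $\mathcal Z_H=\{\vt\in\cS:K(\vt,Q+H)=K(\vt,Q)\}$ is a null set.
\item If $z\ne0$, the first entry of $c(\vt,Q)$ is nonzero for a.e.\ $\vt$.
\end{enumerate}
\end{lem}

Thus the gain shows only $B\tp\Pi$, while its derivative shows all of $\Pi$. Define
\[
G(t)=\int_0^t\psi\psi\tp d\tau,\qquad Y(t)=\int_0^t\psi\,dx\tp,\qquad M(t,\vt)=Y(t)-G(t)\vt\tp .
\]
We write $G_k$, $Y_k$ and $M_k(\vt)$ for their values at $t_k$. By \cite{Kar}, $Y(t)$ can be taken to be one measurable function of the observed path, the same for all admissible laws and all plants. Under $P_\vt$ we have $M(t,\vt)=\int_0^t\psi\,(D\,dw)\tp$.

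\begin{lem}\label{lem:lik}
For every admissible law, $P_\vt$ and $P_0$ are equivalent on $\F_t$, with density
\[
L_t(\vt)=\exp\big\{\tr(\Sigma^{-1}\vt Y(t))-\tfrac12\tr(\Sigma^{-1}\vt G(t)\vt\tp)\big\}.
\]
Let $\PP$ be the joint distribution obtained by drawing $\vt$ with density proportional to $\exp\{-\frac12\tr(\Sigma^{-1}\vt\vt\tp)\}$. Under $\PP$ and given $\F_t$, the plant is Gaussian with mean $Y(t)\tp(I+G(t))^{-1}$ and precision form $V\mapsto\tr(\Sigma^{-1}V(I+G(t))V\tp)$.
\end{lem}

The prior is only a device: an event of full $\PP$-probability has full $P_\vt$-probability for a.e.\ $\vt$. Both lemmas are proved in Appendix \ref{app:prep}.

\subsection{The Observer's Estimates}

The observer estimates the plant and the optimal law by
\[
\tilde\vt_k=[\tilde A_k\ \tilde B_k]=Y_k\tp(I+G_k)^{-1},\qquad
\tilde\kappa_k=[-\tilde K_k\ \ \tilde c_k]=\Big(\int_{t_{k-1}}^{t_k}u\phi\tp dt\Big)\Big(\int_{t_{k-1}}^{t_k}\phi\phi\tp dt\Big)^{-1}.
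\]
The last inverse exists w.p.1, since under $P_0$ the state is a nondegenerate Brownian motion. Given $Q$ and an admissible law, let $\mathcal E$ be the set of $\vt\in\cS$ at which $\cR_T=O_P(g(T))$. Put $\Delta_k=\cR_{t_k}-\cR_{t_{k-1}}$.

\begin{lem}\label{lem:obs}
Let \textbf{A1} and \textbf{A2} hold.
\begin{enumerate}[(i)]
\item For $\vt\in\mathcal E$ we have $\tr G_k=O_P(t_k)$, and there is a constant $C$ such that $P_\vt(\|\tilde\kappa_k-\kappa\|^2\le C\Delta_k/t_k)\to1$.
\item For a.e.\ $\vt\in\mathcal E$ we have $\|\tilde\vt_k-\vt\|+\|\tilde\kappa_k-\kappa\|=O_P(t_k^{-1/20})$.
\end{enumerate}
\end{lem}

No excitation is assumed in (ii). Small regret forces it.

\subsection{The Estimates of the Masked SAC Law}

Let $\omega_k=\sup_{0\le t\le1}\|D(w(t_k+t)-w(t_k))\|$. These variables are identically distributed and have Gaussian tails.

\begin{lem}\label{lem:probe}
If $\vt\in\Theta$ and epoch $k$ uses the probe, then $\|\hat\vt_k-\vt\|\le C\omega_k/\alpha_k$. The constant depends only on $\Theta$, and in particular not on $x(t_k)$.
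\end{lem}

\begin{prop}\label{prop:masked}
Let $(\vt,Q)$ be regular, with $\vt\in\Theta$. Under the Masked SAC Law there are random variables $\varepsilon_k$ with $\E\varepsilon_k^2\le C/h_k$ such that, w.p.1:
\begin{enumerate}[(i)]
\item $\kappa_k\to\kappa$, and $\|\hat\vt_k-\vt\|\le\varepsilon_k$ for all large $k$;
\item $\sup_{[t_k,t_k+1]}\|x\|=O(\alpha_k)$ and $\int_{t_k}^{t_{k+1}}\|\phi\|^2dt=O(t_k)$;
\item in Case II only finitely many epochs use the probe.
\end{enumerate}
\end{prop}

The last three results are proved in Appendix \ref{app:est}.

%=====================================================================
\section{The Principal Identification and Concealment Results}

\subsection{The Cost Estimator}\label{ssec:est}

In this subsection $\sum_k1/f_k=\infty$. Let $W_\nu=\sum_{k=1}^\nu1/f_k$. For an integer $\ell\ge1$, let $\nu=\nu(\ell)$ be the least index with $W_\nu\ge\ell^5$, and define the weighted average
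\[
\Av_\ell[X_k]=\frac1{W_\nu}\sum_{k=1}^{\nu}\frac{X_k}{f_k}.
\]
For any matrix $\kappa=[-K\ \ c]$, with $c^{(i)}$ the entries of $c$, set
\[
a=\begin{cases}(-c^{(2)},c^{(1)},0,\dots,0)\tp&\text{if }z\ne0\text{ and }m\ge2,\\ \mathsf e_1&\text{otherwise,}\end{cases}
\qquad q=(K\tp a;a).
\]
At the true $\kappa$ we have $a\tp c=0$ in Case I, and $a\neq0$ for a.e.\ plant by Lemma \ref{lem:sens}(iii).

Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define the truncated gain error
\begin{equation}\label{eq:Phi}
\Phi_{k,\ell}(\kappa)=\one\{\tr G_k\le\ell t_k\}\;\chi\Big(\frac{q\tp G_kq}{\ell^2h_k}\Big)\;\chi\Big(\frac{\|K-\tilde K_k\|^2}{\ell\rho_k^2}\Big)\,(K-\tilde K_k)
\end{equation}
and
\begin{equation}\label{eq:Piest}
\Pi_\ell(\vt,\kappa)=-\|a\|^{-2}\Av_\ell\big[\Sigma^{-1}M_k(\vt)\tp q\;a\tp R\,\Phi_{k,\ell}(\kappa)\big],
\end{equation}
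with $\Pi_\ell=0$ if $a=0$. In words, the observer correlates the agent's past gain errors with the noise that misled the agent at the time. Later data allow both to be reconstructed. With $p=\nu(\ell)^2$, the estimator is
\begin{equation}\label{eq:Qest}
\hat\Pi_\ell=\Pi_\ell(\tilde\vt_p,\tilde\kappa_p),\qquad
\hat Q^{(\ell)}=\tilde K_p\tp R\tilde K_p-\tilde A_p\tp\hat\Pi_\ell-\hat\Pi_\ell\tilde A_p .
\end{equation}
Finally, $\hat Q_T$ is the last $\hat Q^{(\ell)}$ with $t_p\le T$, or $0$ if there is none.

Fix $Q$ and $y\in\R^n$, and substitute $\kappa=\kappa(\vt,Q)$. Then $V(\vt)=yq\tp$ is a smooth vector field on $\cS$. Let $\partial$ denote differentiation along $V$ with the observed path held fixed, and let
\[
S_k=\partial\log L_{t_k}=q\tp M_k(\vt)\Sigma^{-1}y .
\]

\begin{prop}\label{prop:identity}
For every admissible law and a.e.\ plant $\vt$,
\[
\Av_\ell\big[\partial\Phi_{k,\ell}+S_k\Phi_{k,\ell}\big]\to0\qquad\text{w.p.1 as }\ell\to\infty .
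\]
\end{prop}

This identity requires nothing of the regret. The regret bound serves to show that the truncations in \eqref{eq:Phi} are rarely active.

\begin{prop}\label{prop:inactive}
For every $\vt\in\mathcal E$, $\Av_\ell[\partial\Phi_{k,\ell}]\to R^{-1}a\,y\tp\Pi$ in $P_\vt$-probability.
\end{prop}

\subsection{Equivalence of the Masked Trajectories}

\begin{prop}\label{prop:equiv}
Fix $\vt$ and $Q,Q'>0$, and put
\[
d_k=\kappa(\hat\vt_k,Q)-\kappa(\hat\vt_k,Q'),\qquad \Lambda=\sum_k\frac{\|d_k\|^2}{\sigma^2\rho_k^2}.
\]
Then $\mathrm{KL}(P_{\vt,Q}\|P_{\vt,Q'})\le\frac12\E_{\vt,Q}\Lambda$. If $\Lambda<\infty$ w.p.1 under the Masked SAC Law for $Q$, then $P_{\vt,Q}\ll P_{\vt,Q'}$.
\end{prop}

The three propositions are proved in Appendix \ref{app:princ}.

%=====================================================================
\section{Consequences for the Population and an Example}\label{sec:pop}

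\begin{cor}\label{cor:pop}
In \eqref{eq:pop}, let the parameters $(\vt_i,Q_i)$ be independent of each other and of the noises, with a common Lebesgue density on $\Theta\times\{Q>0\}$. Let \textbf{A1} and \textbf{A2} hold, and let each agent track $z$ with an admissible law depending measurably on its cost.
\begin{enumerate}[(i)]
\item If $\sum_k1/f_k=\infty$ and the regret is $O_P(g)$ for almost every parameter value, an observer of agent $j$ can estimate $(A_j,B_j,Q_j)$ consistently. No rank condition on $B_j$ is needed.
\item If the agents use the Masked SAC Law, all LRA costs equal those under the non-adaptive law w.p.1. This remains true when one agent substitutes the same arbitrary control process in both systems. Hence the $\epsilon$-Nash inequalities of the non-adaptive law carry over.
\item In (ii), suppose that $\sum_k1/f_k<\infty$, and that either $n\ge m+2$, or $n>m$ and $z=0$. Then no estimator of $Q_j$ from the path of agent $j$ is consistent.
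\end{enumerate}
\end{cor}

The hidden part of the cost can matter for the mass. Take $R=1$ and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&b\\b&2\end{bmatrix},\quad|b|<\sqrt2;\qquad\text{then}\quad
\Pi=\begin{bmatrix}2-b&1\\1&2\end{bmatrix}.
\]
Here $K=[1\ \ 2]$, $c=z_1+bz_2$, and the mean steady state is $(c;0)$. Let $b$ have population mean $\bar b$, and let $\mu(y)=\gamma y$ with $0<\gamma<1$. The stationary MF equation gives
\[
z_2=\gamma\eta_2,\qquad z_1=\frac{\gamma(\eta_1+\gamma\bar b\,\eta_2)}{1-\gamma}.
\]
When $\eta=0$, informed agents behave identically for all $b$, although $\bar b$ determines how the mass would respond to a change in $\eta_2$. The derivative in Lemma \ref{lem:sens}(i), with $a=1$ and $y=\mathsf e_1$, is $[2-b\ \ 1]$, which does contain $b$. For $z=0$ every nearby plant also has a one-dimensional hidden subspace. At almost every such plant, a learner with regret $O_P(\sqrt{T\log T})$ discloses the hidden coordinate.

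%=====================================================================
\section{Conclusion}

For an LQ agent tracking a constant mass signal under nondegenerate noise, an integral test on the regret decides whether learning must disclose the cost matrix. On one side of the test, a single estimator succeeds against every algorithm at almost every plant. On the other, an agent can keep any two costs with the same optimal law from ever being distinguished with certainty.

The regret bounds are in probability, and no bound on the expected regret of the masked law is claimed. The estimator \eqref{eq:Qest} converges very slowly and is meant as a proof of identifiability. Open directions include (i) observers who see states but not inputs, (ii) plants with partly known structure, which form null sets here, and (iii) the threshold when the mass signal is itself being learned.

%=====================================================================
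\appendices

\section{}\label{app:prep}

We shall often use the following consequence of optional stopping. If $X$ is a continuous local martingale with $X_0=0$, then
\begin{equation}\label{eq:stop}
\E\big[X_t^2\,\one\{\langle X\rangle_t\le b\}\big]\le b .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:fibre}}

If the gains agree, then $X=\Pi(\vt,Q)-\Pi(\vt,Q')$ satisfies $XB=0$, and subtracting the two equations \eqref{eq:are} gives $Q'-Q=A\tp X+XA$. Conversely, given such an $X$, the matrix $\Pi(\vt,Q)-X$ solves \eqref{eq:are} for $Q'$ with the same stable $A_*$. It is therefore the stabilizing solution.

When the gains agree, the offsets differ by $-R^{-1}(A_*^{-1}B)\tp(Q'-Q)z$. Since $\operatorname{Im}(A_*^{-1}B)=\{y:Ay\in\operatorname{Im}B\}$, the second equivalence follows.

If $XB=0$, then $A\tp X+XA=A_*\tp X+XA_*$, which determines $X$ because $A_*$ is stable. So $\dim\cN_0=d(d+1)/2$. If also $XAz=0$ and $Ay\in\operatorname{Im}B$, then $y\tp(A\tp X+XA)z=0$. The symmetric $X$ with $XB=0$ and $XAz=0$ form a space of dimension at least $d(d-1)/2$. \hfill$\blacksquare$

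\subsection*{Proof of Lemma \ref{lem:sens}}

(i) The direction is $\dot A=ya\tp K$, $\dot B=ya\tp$. Differentiating \eqref{eq:are} gives
\[
A_*\tp\dot\Pi+\dot\Pi A_*+(\dot A-\dot BK)\tp\Pi+\Pi(\dot A-\dot BK)=0 .
\]
As $\dot A=\dot BK$, we obtain $\dot\Pi=0$. Hence $\dot K=R^{-1}\dot B\tp\Pi=R^{-1}ay\tp\Pi$.

(ii) At a point of $\mathcal Z_H$ the gains agree and the Riccati solutions differ, since $H\ne0$. By (i), some entry of $K(\cdot,Q+H)-K(\cdot,Q)$ has a nonzero derivative there. So $\mathcal Z_H$ is locally contained in a hypersurface.

(iii) The open set of stabilizable plants is connected. Indeed, the path $(A-tI,B)$, $t\ge0$, stays in it and reaches the convex subset $\{A+A\tp<0\}$. At $A=-I$, $B=\epsilon B_0$ we have $c=\epsilon R^{-1}B_0\tp Qz+O(\epsilon^3)$. So the first entry of $c$ is a real analytic function that does not vanish identically, and its zero set is null. \hfill$\blacksquare$

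\subsection*{Proof of Lemma \ref{lem:lik}}

We use the following form of Girsanov's theorem \cite[Ch.~7]{LS}. Suppose that a nonanticipative drift is square integrable on $[0,t]$ w.p.1, both along the process it drives and along the driftless process. Then the two distributions are equivalent, with the usual exponential density. Conditionally on $\xi$ this applies to $\Sigma^{-1/2}x$, because $\psi$ has locally bounded paths under $P_\vt$ and under $P_0$. This gives $L_t$. The posterior follows by completing the square. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:ce}}

On $[j,j+1)$ we have $d\langle u,x\rangle=-K_j\Sigma\,dt$, so $K_j$ is observable. Subtracting \eqref{eq:are} at $\hat\vt_j$ shows that the matrices $Q'$ allowed by \eqref{eq:lin} form the set $Q+\mathcal M_k$, where $\mathcal M_k=\bigcap_{j\le k}\cN_0(\hat\vt_j)$.

On $\{\mathcal M_k\ne\{0\}\}$ choose an $\F_k$-measurable nonzero $H_k\in\mathcal M_k$ with $Q+H_k>0$. For instance, rescale the first nonzero projection of a fixed basis onto $\mathcal M_k$. Given $\F_k$, the plant has a density under $\PP$. By Lemma \ref{lem:sens}(ii),
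\begin{equation}\label{eq:null}
\PP\big(\mathcal M_k\ne\{0\}\text{ and }\vt\in\mathcal Z_{H_k}\text{ for some }k\big)=0 .
\end{equation}
Suppose that $\hat\vt_j\to\vt\in\cS$ and that every $\mathcal M_k$ is nonzero. These decreasing subspaces are constant from some index $k$ on. By Lemma \ref{lem:fibre}, $\hat\vt_j\in\mathcal Z_{H_k}$ for all $j$, and continuity gives $\vt\in\mathcal Z_{H_k}$. By \eqref{eq:null} this has probability zero. \hfill$\blacksquare$

%=====================================================================
\section{}\label{app:est}

For a stabilizing affine law $\kappa'$, let $\Gamma(\kappa')$ be the stationary value of $\E\,\phi\phi\tp$ at the true plant. It is continuous in $\kappa'$, and positive definite because $\Sigma>0$.

\subsection*{Proof of Lemma \ref{lem:obs}}

(i) Let $x^0$ be the trajectory of the optimal law with the same noise and initial state. Then $\frac d{dt}(x-x^0)=A_*(x-x^0)+B\check u$, so Young's inequality gives
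\begin{equation}\label{eq:young}
\int_0^T\|x-x^0\|^2dt\le C\cR_T .
\end{equation}
The right side is $o_P(T)$. By the ergodic theorem for $x^0$,
\begin{equation}\label{eq:gram}
\frac1T\int_0^T\phi\phi\tp dt\to\Gamma(\kappa)\quad\text{in probability.}
\end{equation}
Since $u=\kappa\phi+\check u$, it follows that $\tr G_k=O_P(t_k)$. Each component of $(\tilde\kappa_k-\kappa)\phi$ is an orthogonal projection, in $L^2[t_{k-1},t_k]$, of the corresponding component of $\check u$. Therefore
\[
\|\tilde\kappa_k-\kappa\|^2\,\lambda_{\min}\Big(\int_{t_{k-1}}^{t_k}\phi\phi\tp dt\Big)\le C\Delta_k,
\]
and \eqref{eq:gram} completes the proof of (i).

(ii) As $g(T)=O(T^{2/3})$, part (i) gives $\|\tilde\kappa_k-\kappa\|=O_P(t_k^{-1/6})$. Let $\lambda_k=\lambda_{\min}(G_k)$. By Lemma \ref{lem:lik}, $(1+\lambda_k)\|\tilde\vt_k-\vt\|^2$ has bounded $\PP$-expectation. By the Borel--Cantelli lemma it is eventually at most $k^2$, w.p.1 for a.e.\ $\vt$. It therefore suffices to prove that
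\begin{equation}\label{eq:excite}
P_\vt(\lambda_k\le t_k^{1/8})\to0\qquad\text{for a.e. }\vt\in\mathcal E .
\end{equation}

Let $\zeta_k=(\zeta_k';\zeta_k'')\in\R^{n+m}$ be a measurably chosen unit eigenvector for $\lambda_k$, and let $V_k=\mathsf e_1\zeta_k\tp$. For a closed ball $\mathcal B\subset\cS$ and $\delta>0$, consider the event
\[
E_k=\big\{\vt\in\mathcal B,\ \ \lambda_k\le t_k^{1/8},\ \ \|K(\vt,Q)-\tilde K_k\|\le t_k^{-1/8},\ \ \|\partial_{V_k}K(\vt,Q)\|\ge\delta\big\}.
\]
Condition on $\F_{t_k}$ and fix a line parallel to $V_k$. The second derivatives of $K$ are bounded on $\mathcal B$. So there is $r_0=r_0(\mathcal B,\delta)>0$ such that two points of $E_k$ on this line, at distance $r\le r_0$, have gains at least $\delta r/2$ apart. This forces $r\le4t_k^{-1/8}/\delta$. Covering the part of the line in $\mathcal B$ by intervals of length $r_0$ shows that its intersection with $E_k$ has length at most $Ct_k^{-1/8}$.

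By Lemma \ref{lem:lik}, the conditional density of $\vt$ on the line is at most $C\sqrt{1+\lambda_k}$. Hence $\PP(E_k)\le Ct_k^{-1/16}$, which is summable. Consequently, for a.e.\ $\vt$, $P_\vt(E_k)\to0$ for all rational balls $\mathcal B$ and rational $\delta$.

Take such a $\vt$ in $\mathcal E$. We have
\[
\zeta_k\tp\psi=(\zeta_k'-K\tp\zeta_k'')\tp x+c\tp\zeta_k''+\check u\tp\zeta_k'',
\]
and so
\[
\|\zeta_k'-K\tp\zeta_k''\|^2\,\lambda_{\min}\Big(\int_0^{t_k}\phi\phi\tp dt\Big)\le2\lambda_k+C\cR_{t_k}.
\]
On $\{\lambda_k\le t_k^{1/8}\}$, \eqref{eq:gram} now gives $\zeta_k=(K\tp\zeta_k'';\zeta_k'')+o_P(1)$. In particular $\|\zeta_k''\|\ge(1+\|K\|)^{-1}-o_P(1)$ there. By Lemma \ref{lem:sens}(i), on the same event
\[
\partial_{V_k}K=R^{-1}\zeta_k''\,\mathsf e_1\tp\Pi+o_P(1).
\]
Since $\Pi>0$, for $\mathcal B\ni\vt$ and small enough $\delta$ we obtain $P_\vt(\lambda_k\le t_k^{1/8})\le P_\vt(E_k)+o(1)$. This proves \eqref{eq:excite}. \hfill$\blacksquare$

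\subsection*{Proof of Lemma \ref{lem:probe}}

Shift $t_k$ to the origin and drop the index $k$. Write $\hat\vt-\vt=[\delta A\ \ \delta B]$, which is bounded by the diameter of $\Theta$. The criterion in Table \ref{tab:law} equals $\omega$ at the true plant, so $\sup_t\|(\hat\vt-\vt)\int_0^t\psi\|\le2\omega$.

Decompose $x(t)=e^{At}x(0)+\alpha x^v(t)+x^w(t)$, where $x^v$ is the response to $v$ from rest. Integration by parts gives $\sup\|x^w\|\le C\omega$. Hence $\sup_{[0,1]}\|F_0+\alpha F_1\|\le C\omega$, where
\[
F_0(t)=\delta A\int_0^te^{A\tau}x(0)\,d\tau,\qquad F_1(t)=\int_0^t(\delta A\,x^v+\delta B\,v)\,d\tau .
\]
On $[0,s_1]$ we have $F_1=0$, so $\|F_0\|\le C\omega$ there. Each component of $F_0$ solves $\pi_A(d/dt)\dot F_0=0$, where $\pi_A$ is the characteristic polynomial of $A$. The suprema of a solution over $[0,s_1]$ and over $[0,1]$ are two norms on its initial data, both continuous in $A$. By compactness they are uniformly equivalent on $\Theta$. Thus $\sup_{[0,1]}\|F_0\|\le C\omega$, and so $\alpha\sup\|F_1\|\le C\omega$.

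It remains to show that $\|\hat\vt-\vt\|\le C\sup\|F_1\|$. By homogeneity and compactness it is enough to show that $F_1\equiv0$ forces $\delta A=0$ and $\delta B=0$. Suppose $\delta A\,x^v+\delta B\,v\equiv0$. The function $x^v$ is continuous and the jumps of $v$ span $\R^m$, so $\delta B=0$. The derivative of $x^v$ of order $i+1$ jumps at $s_j$ by $A^iB(v(s_j)-v(s_j-))$. Therefore $\delta A\,A^iB=0$ for all $i\ge0$, and controllability gives $\delta A=0$. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:masked}}

1) \textit{Consistency.} In epochs that use the probe, Lemma \ref{lem:probe} applies, and $\omega_k/\alpha_k\to0$ w.p.1. In the other epochs projection at most doubles the error, so
\begin{equation}\label{eq:ls}
\|\hat\vt_k-\vt\|\le2\|M_k'\|/\lambda_{\min}(G_k'),\qquad M_k'=\int_{\cT_{k-1}}\psi\,(D\,dw)\tp .
\end{equation}
By \eqref{eq:stop}, the second moment of this bound on the event that the eigenvalue test is passed is at most $Ct_k^{5/4-3/2}$, which is summable. Hence $\hat\vt_k\to\vt$ w.p.1. As $\sum\rho_k^2<\infty$, also $\kappa_k\to\kappa$ w.p.1.

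2) \textit{The state.} Choose a closed ball $\mathcal U$ about $\kappa$ on which $\|e^{(A-BK')t}\|\le Ce^{-\lambda t}$ for some $\lambda>0$. On $\cT_k$ write
\[
x(t)=e^{(A-BK_k)(t-t_k-1)}x(t_k+1)+y_k(t).
\]
Given $\kappa_k\in\mathcal U$, the process $y_k$ is a stable Ornstein--Uhlenbeck process started at zero. Its moments converge exponentially fast and its covariances decay exponentially, uniformly over $\mathcal U$. By the formula for Gaussian fourth moments, on $\{\kappa_k\in\mathcal U\}$,
\[
\E\big[\|y_k(t_{k+1})\|^2\,\big|\,\kappa_k\big]\le C,\qquad
\E\Big[\Big\|\frac1{t_k}\int_{\cT_k}(y_k;1)(y_k;1)\tp dt-\Gamma(\kappa_k)\Big\|^2\,\Big|\,\kappa_k\Big]\le\frac C{t_k}.
\]
By step 1 and the Borel--Cantelli lemma, w.p.1 the matrix inside the last norm tends to zero, and for all large $k$ we have $\kappa_k\in\mathcal U$, $\|y_k(t_{k+1})\|\le k$ and $\omega_k\le k$. For such $k$, with or without a probe,
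\[
\sup_{[t_k,t_k+1]}\|x\|\le C(\|x(t_k)\|+\alpha_k+k),\qquad
\|x(t_{k+1})\|\le Ce^{-\lambda t_k}(\|x(t_k)\|+\alpha_k+k)+k .
\]
Thus $\|x(t_k)\|=O(k)$, and the supremum is $O(\alpha_k)$. The transient on $\cT_k$ has energy $O(\alpha_k^2)=o(t_k)$. Hence $t_k^{-1}\int_{\cT_k}\phi\phi\tp dt\to\Gamma(\kappa)$ w.p.1, and (ii) follows.

3) \textit{The rate.} In Case I every epoch uses the probe and $\alpha_k^2=h_k$, so we take $\varepsilon_k=C\omega_k/\alpha_k$. In Case II,
\[
\psi=\begin{bmatrix}I&0\\-K_k&c_k\end{bmatrix}\phi\quad\text{in the interior of }\cT_k,
\]
and this square matrix has an invertible limit because $c\ne0$. So there are deterministic constants $b_1,b_2>0$ such that, w.p.1, the events $E_k'=\{b_1t_kI\le G_k'\le b_2t_kI\}$ occur for all large $k$. The eigenvalue test is then passed, which proves (iii). Take $\varepsilon_k=2\|M_k'\|\one_{E_k'}/(b_1t_k)$. By \eqref{eq:ls} and \eqref{eq:stop}, it has the required properties. \hfill$\blacksquare$

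%=====================================================================
\section{}\label{app:princ}

\subsection*{Proof of Proposition \ref{prop:identity}}

Fix $\beta\in C_c^\infty(\cS)$ and write $\Phi_k=\Phi_{k,\ell}$. The constants below are uniform in $k$, $\ell$ and $\vt\in\operatorname{supp}\beta$. The proof has four steps.

1) \textit{Deterministic bounds.} The function $\Phi_k$ and its derivatives vanish outside
\[
\Omega_k=\{\tr G_k\le\ell t_k,\ \ q\tp G_kq\le2\ell^2h_k\}.
\]
Put $r=\sqrt\ell\rho_k$. The factor $F=\chi(\|K-\tilde K_k\|^2/r^2)(K-\tilde K_k)$ is $r$ times a fixed smooth compactly supported function of $(K-\tilde K_k)/r$. Hence
\[
\|F\|\le Cr,\qquad\|\partial F\|\le C,\qquad\|\partial^2F\|\le C(1+1/r).
\]
On $\Omega_k$ the Cauchy--Schwarz inequality gives $|\partial(q\tp G_kq)|\le C(\ell t_k\cdot\ell^2h_k)^{1/2}$, and also $|\partial^2(q\tp G_kq)|\le C\ell t_k$. By \eqref{eq:scales}, $\ell t_k/(\ell^2h_k)\le C/r^2$. So the first two derivatives of the other smooth factor in \eqref{eq:Phi} are bounded by $C/r$ and $C/r^2$. Since $1+1/r\le2\rho_kh_k$, we obtain
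\begin{equation}\label{eq:det}
\|\Phi_k\|\le C\sqrt\ell\,\rho_k,\qquad\|\partial\Phi_k\|\le C,\qquad\|\partial^2\Phi_k\|\le C\rho_kh_k .
\end{equation}

2) \textit{Bounds on the score.} Under $P_\vt$, $S_k$ is the terminal value of a continuous local martingale with quadratic variation $(y\tp\Sigma^{-1}y)\,q\tp G_kq$. Moreover
\[
\partial S_k=(\partial q)\tp M_k(\vt)\Sigma^{-1}y-(y\tp\Sigma^{-1}y)\,q\tp G_kq .
\]
By \eqref{eq:stop} and \eqref{eq:scales},
\begin{equation}\label{eq:score}
\E_\vt[S_k^2\one_{\Omega_k}]\le C\ell^2h_k,\qquad
\E_\vt[|\partial S_k|\one_{\Omega_k}]\le C\big(\sqrt{\ell t_k}+\ell^2h_k\big)\le C\ell^2h_k .
\end{equation}

3) \textit{Near orthogonality.} Let $\MM$ be the measure $d\vt\,dP_\vt$. Taking divergences in $\vt$ entry by entry, define
\[
\cD_k=L_{t_k}^{-1}\dv(\beta\,\Phi_kL_{t_k}V)=\beta\,(\partial\Phi_k+S_k\Phi_k)+\Phi_k\dv(\beta V).
\]
By \eqref{eq:det} and \eqref{eq:score}, $\cD_k\in L^2(\MM)$. Differentiating once more gives
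\[
\|\partial\cD_j\|\le C\|\partial^2\Phi_j\|+C(\|\partial\Phi_j\|+\|\Phi_j\|)(1+|S_j|)+C\|\Phi_j\|\,|\partial S_j| .
\]
Because $1\le\sqrt{h_j}\le\rho_jh_j$, the same bounds yield $\E_\vt\|\partial\cD_j\|\le C\ell^{5/2}\rho_jh_j$.

Let $j\le k$. Both $\cD_j$ and $\cD_k$ depend only on $\vt$ and the path up to $t_k$. On such functions $\MM$ acts as $L_{t_k}(\vt)\,d\vt\,dP_0$. For each fixed path they are smooth and compactly supported in $\vt$. Fubini's theorem, which the preceding bounds justify, and integration by parts give
\[
\int\langle\cD_j,\cD_k\rangle\,d\MM=\E_0\int\big\langle\cD_j,\dv(\beta\,\Phi_kL_{t_k}V)\big\rangle\,d\vt=-\int\beta\,\langle\partial\cD_j,\Phi_k\rangle\,d\MM .
\]
Therefore
\begin{equation}\label{eq:orth}
\Big|\int\langle\cD_j,\cD_k\rangle\,d\MM\Big|\le C\ell^3\rho_j\rho_kh_j=C\ell^3\sqrt{f_jf_k}\sqrt{h_j/h_k}\le C\ell^3\sqrt{f_jf_k}\;2^{-(k-j)/4}.
\end{equation}

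4) \textit{Averaging.} Using \eqref{eq:orth} and $2(f_jf_k)^{-1/2}\le1/f_j+1/f_k$,
\[
\int\|\Av_\ell[\cD_k]\|^2d\MM\le\frac{C\ell^3}{W_\nu^2}\sum_{j,k\le\nu}\frac{2^{-|k-j|/4}}{\sqrt{f_jf_k}}\le\frac{C\ell^3}{W_\nu}\le\frac C{\ell^2}.
\]
This is summable in $\ell$, so $\Av_\ell[\cD_k]\to0$ $\MM$-a.e. Also $\|\Av_\ell[\Phi_k]\|\le C\sqrt\ell\,W_\nu^{-1}\sum_k\rho_k\to0$. The claim follows for a.e.\ $\vt$ with $\beta(\vt)\ne0$, and countably many choices of $\beta$ cover $\cS$. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:inactive}}

Call the index $k$ \emph{bad} if at least one of the following holds:
\[
\text{(1) }\tr G_k>\ell t_k,\qquad\text{(2) }q\tp G_kq>\ell^2h_k,\qquad\text{(3) }\|K-\tilde K_k\|^2>\ell\rho_k^2 .
\]
If $k$ is not bad, then $\partial\Phi_{k,\ell}=\partial K=R^{-1}ay\tp\Pi$ by Lemma \ref{lem:sens}(i). By \eqref{eq:det}, $\partial\Phi_{k,\ell}$ is bounded uniformly in $k$ and $\ell$. So it suffices to show that $\Av_\ell[P_\vt(k\text{ is bad})]\to0$.

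By Lemma \ref{lem:obs}(i), the probability of (1) tends to zero as $\ell\to\infty$, uniformly in $k$. The same holds for (2). In Case II this is because $h_k=t_k$. In Case I it is because $q\tp\psi=a\tp(\check u+c)=a\tp\check u$, which gives $q\tp G_kq\le C\cR_{t_k}=O_P(h_k)$.

By Lemma \ref{lem:obs}(i), the probability of (3) is at most $\delta_k+P_\vt(C\Delta_k>\ell\rho_k^2t_k)$, where $\delta_k\to0$ does not depend on $\ell$. Since $W_\nu\to\infty$, we have $\Av_\ell[\delta_k]\to0$. In Case I, $\rho_k^2t_k=g(t_k)$, so the remaining probability tends to zero uniformly in $k$.

In Case II, $\rho_k^2t_k=f_k$, and we group the indices into blocks $2^i\le k<2^{i+1}$. Put $T_i=t_{2^{i+1}}$ and $X_i=\cR_{T_i}/g(T_i)$. The $X_i$ are tight, and $g(T_i)\le C2^if_{2^i}$ by \textbf{A2}. The $\Delta_k$ in block $i$ sum to at most $\cR_{T_i}$. Hence at most $2^i\min(1,CX_i/\ell)$ indices of the block satisfy $C\Delta_k>\ell f_k$. By tightness, $\epsilon_\ell=\sup_i\E_\vt\min(1,CX_i/\ell)\to0$. Therefore
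\[
\Av_\ell\big[P_\vt(C\Delta_k>\ell f_k)\big]\le\frac{\epsilon_\ell}{W_\nu}\sum_{i:\,2^i\le\nu}\frac{2^i}{f_{2^i}}\le2\epsilon_\ell ,
\]
where the last inequality holds because $1/f_k$ is nonincreasing. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:equiv}}

Record the following sequence: the state path up to $\tau_1$, then $\kappa_1$, then the state path on $[\tau_1,\tau_2]$, then $\kappa_2$, and so on. Let $P$ and $P'$ be its distributions for $Q$ and $Q'$. The observed path is a function of this record, so it suffices to prove the claims for $P$ and $P'$.

Given the earlier entries, each path segment has the same conditional distribution under $P$ and $P'$, because steps (i) and (iii) of the law do not involve the cost. The entry $\kappa_k$ is conditionally Gaussian with covariance $\sigma^2\rho_k^2I$ under both, and the two means differ by $d_k$. The chain rule for relative entropy gives $\mathrm{KL}(P\|P')=\frac12\E_P\Lambda$.

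For $b>0$, define $P^b$ by drawing $\kappa_k$ as under $P$ when $\sum_{j\le k}\|d_j\|^2/(\sigma\rho_j)^2\le b$, and as under $P'$ otherwise. This is legitimate because $d_k$ is known before $\kappa_k$ is drawn. The chain rule gives $\mathrm{KL}(P^b\|P')\le b/2$, so $P^b\ll P'$. The measures $P$ and $P^b$ agree on $\{\Lambda\le b\}$. Thus $P'(E)=0$ implies $P(E\cap\{\Lambda\le b\})=0$ for every $b$. If $\Lambda<\infty$ w.p.1 under $P$, it follows that $P(E)=0$. \hfill$\blacksquare$

%=====================================================================
\section{}\label{app:main}

\subsection*{Proof of Theorem \ref{thm:main}}

(a) The map $\kappa(\cdot,Q)$ is Lipschitz on $\Theta$. By Proposition \ref{prop:masked} there is a finite random variable $C_*$ such that, for all $T\ge2$,
\[
\cR_T\le C_*+C_*\sum_{k\ge1:\,t_k\le T}\Big(\alpha_k^2\one_{\text{Case I}}+t_k\varepsilon_k^2+t_k\rho_k^2\|Z_k\|^2\Big).
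\]
The $k$th summand has expectation at most $C\sqrt{t_kf_k}$ in Case I and $Cf_k$ in Case II. So the sum has expectation at most $Cg(T)$, and $\cR_T=O_P(g(T))$. The same proposition shows that w.p.1 the regret in epoch $k$ is $O(\alpha_k^2+t_k\|\kappa_k-\kappa\|^2)=o(t_k)$. Hence $\cR_T/T\to0$ w.p.1.

(b) Take $\vt\in\mathcal E$ outside the null sets of Lemma \ref{lem:sens}(iii), Lemma \ref{lem:obs}(ii) and Proposition \ref{prop:identity} for $y=\mathsf e_1,\dots,\mathsf e_n$. By \eqref{eq:Piest} and Propositions \ref{prop:identity} and \ref{prop:inactive},
\[
y\tp\Pi_\ell(\vt,\kappa)=-\|a\|^{-2}a\tp R\,\Av_\ell[S_k\Phi_{k,\ell}]\to y\tp\Pi\quad\text{in probability.}
\]
Thus $\Pi_\ell(\vt,\kappa)\to\Pi$ in probability.

It remains to replace $(\vt,\kappa)$ by its estimate. Regard $\Pi_\ell$ as a function of two free arguments on a small closed ball about $(\vt,\kappa)$ where $a\ne0$. The calculation leading to \eqref{eq:det} shows that on this ball $\Phi_{k,\ell}$ is bounded by $C\sqrt\ell$ and has Lipschitz constant at most $C$. The function $M_k$ is affine with slope bounded by $\tr G_k$. So $\Pi_\ell$ has Lipschitz constant at most
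\[
C\sqrt\ell\,\Av_\ell\big[\ell t_k+\|M_k(\vt)\|\one\{\tr G_k\le\ell t_k\}\big],
\]
which is $O_P(\ell^{3/2}2^\nu)$ by \eqref{eq:stop}. By Lemma \ref{lem:obs}(ii), the error of $(\tilde\vt_p,\tilde\kappa_p)$ is $O_P(2^{-\nu^2/20})$. Since $\ell\le\nu$, the product tends to zero in probability. Hence $\hat\Pi_\ell\to\Pi$, and \eqref{eq:are} and \eqref{eq:Qest} give $\hat Q^{(\ell)}\to Q$ in probability.

(c) By Lemma \ref{lem:fibre}, the function $\kappa(\cdot,Q)-\kappa(\cdot,Q')$ vanishes at $\vt$. In particular $(\vt,Q')$ is also regular. Write this function as the integral of the $Q$-derivative of $\kappa$ along the segment from $Q'$ to $Q$. That derivative is Lipschitz on compact sets, so
\[
\|d_k\|\le C\|Q-Q'\|\,\|\hat\vt_k-\vt\| .
\]
By Proposition \ref{prop:masked},
\[
\E\sum_k\frac{\varepsilon_k^2}{\rho_k^2}\le C\sum_k\frac1{h_k\rho_k^2}=C\sum_k\frac1{f_k}<\infty .
\]
Hence $\Lambda<\infty$ w.p.1 under both laws, and Proposition \ref{prop:equiv}, applied in both directions, gives equivalence. In Case I, Lemma \ref{lem:probe} applies in every epoch with a constant depending only on $\Theta$. Taking the expectation of $\Lambda$ then gives \eqref{eq:kl}.

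(d) Equivalent measures have the same limits in probability. By (c), the Borel set of regular $Q$ at which a given sequence is consistent meets each coset of $\cN(\vt)$ in at most one point. By Fubini's theorem it is a null set. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:pop}}

(i) Given $Q_j$, the plant has a density. Apply Lemma \ref{lem:obs}(ii) and Theorem \ref{thm:main}(b), and integrate over the parameters by dominated convergence.

(ii) All agents are regular w.p.1. By Theorem \ref{thm:main}(a) and \eqref{eq:young}, the state and input of each masked agent differ from their non-adaptive counterparts by processes of zero LRA mean square. A masked agent does not react to the others. Since $\mu$ is Lipschitz, the coupling terms in \eqref{eq:pop} also differ by a process of zero LRA mean square, with or without a deviating agent. The triangle inequality for the square root of the average cost gives the claim.

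(iii) By Lemma \ref{lem:fibre}, $\cN(\vt)\ne\{0\}$ on $\Theta$. A consistent estimator would converge w.p.1 along a subsequence. That subsequence would be consistent on a set of $(\vt,Q)$ of positive Lebesgue measure, contradicting Theorem \ref{thm:main}(d) and Fubini's theorem. \hfill$\blacksquare$

%=====================================================================
\end{document}
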